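\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\vv}{\mathsf v}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\supp}{supp}

\title{Fixed $\mathrm{ReLU}^k$ Features at Convex Corners:\\ Exact Approximation Exponents for Darcy Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
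We determine how fast $n$ fixed $\mathrm{ReLU}^k$ neurons, such as the trunk of a deterministic operator network, approximate a Darcy pressure with corner singularities. For smooth data on a convex polygon, we obtain the exact convergence exponent for independent uniform parameters and for randomly perturbed quasi-uniform ones. The parameters are chosen without reference to the domain, yet the exponent is up to twice the one given by Sobolev regularity, and it depends explicitly on the opening angles. Quasi-uniformity does not determine the exponent: some quasi-uniform sets gain nothing, whereas the Fibonacci set gains a power of $n$. The same effect makes the trace constant of the enriched linearized neural network method grow at least algebraically, including for Fibonacci parameters on a square.
\end{abstract}

\section{Introduction}\label{sec:intro}

Deterministic operator networks (DetONets)~\cite{LL} and the enriched linearized neural network (ENN) method~\cite{KJL} represent a Darcy pressure by $n$ neurons whose parameters are placed on a sphere before training. In the plane, their analysis assigns the resolution $\delta=n^{-1/2}$ to this space and relies on the Sobolev estimates of Liu, Mao, and Xu~\cite{LMX}. The rates are tested in~\cite[Section~5.1]{LL} with conductivities whose symmetry makes the pressure smooth at the corners of a square. In general, the pressure has a singularity of some order $\lambda$ at a corner. The Sobolev estimate in $H^t$ then gives at best the exponent $s/2$, where $s=\lambda+1-t$, as for finite elements on a uniform mesh. We ask what the true exponent is.

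Direct estimates for prescribed neurons go back to Petrushev~\cite{Pet}. Mao and Xu~\cite{MX} proved saturation on the sphere, and Y.~Liu, Mao, and Xu~\cite{YLMX} obtained lower bounds and inverse theorems for neurons localized away from the boundary. For neurons that may be chosen freely under weighted coefficient constraints, the boundary is known to matter~\cite{DNPS,YS}. Corner singularities are usually resolved by clustering degrees of freedom at the corner, as in~\cite{GT}. The closest precedent for our result is the $p$-version of the finite element method, whose rate doubles when the singularity lies at a mesh vertex~\cite{BS,BSK}. We know of no comparable result for fixed neurons.

About $nr$ neurons cut a triangle of size $r$ off a convex corner, whereas a uniform mesh has only $nr^2$ cells there. However, at a corner of angle $\omega$, the normals of these neurons fill only an angle $\pi-\omega$. We show that the balance between these two effects gives the exponent
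\begin{equation}\label{eq:alpha}
\alpha(s,\omega):=\min\Big\{s,\ \frac s2+\Big(1-\frac\omega\pi\Big)\frac\beta2,\ \beta\Big\},\qquad \beta:=\frac{2(k-t)+3}{4},
\end{equation}
where $\beta$ is the saturation exponent for smooth targets. We prove three results:
\begin{itemize}
\item \emph{The exact exponent.} For random parameters, and for quasi-uniform parameters after a random perturbation, the error is almost surely $n^{-\alpha+o(1)}$, where $\alpha$ is the minimum of~\eqref{eq:alpha} over the vertices (Theorem~\ref{thm:main}). This exceeds the Sobolev exponent whenever the latter is below $\beta$, and it is twice as large for large $k$.
\item \emph{Dependence on the parameter set.} Some quasi-uniform sets attain only the Sobolev exponent, while the Fibonacci set exceeds it below saturation (Theorem~\ref{thm:qu}).
\item \emph{Growth of the trace constant.} A uniform bound for the neural trace constant is left open in~\cite{KJL,LL}. No such bound holds. For Fibonacci $\mathrm{ReLU}^3$ neurons on a square, the constant is at least $n^{5/44-o(1)}$ (Theorem~\ref{thm:trace}).
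\end{itemize}

Section~\ref{sec:setting} fixes the setting, Section~\ref{sec:analysis} proves the matching bounds, Section~\ref{sec:qu} treats quasi-uniform sets and the trace constant, and Section~\ref{sec:examples} gives examples.

In what follows, $\Omega\subset\R^2$ is a bounded convex polygon, $\sigma_k(y)=\max(y,0)^k$ for $k\ge1$, $\sigma_0$ is the Heaviside function, and $0\le t\le k$ are integers. Constants denoted by $c$ or $C$, or hidden in $\lesssim$ and $\simeq$, do not depend on $n$, which is taken large. The notation $a\lessapprox b$ means $a\lesssim n^\epsilon b$ for every $\epsilon>0$. A quantity is \emph{negligible}, written $O(n^{-\infty})$, if it is $O(n^{-M})$ for every $M$. In bounds on all derivatives of a function, the hidden constants may depend on the order. We truncate at
\[
\Lambda:=\exp\big((\log n)^{3/4}\big),\qquad\text{for which}\qquad \Lambda^C\lessapprox1,\qquad e^{-c\log^2\Lambda}=O(n^{-\infty}).
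\]

\section{Fixed features at a convex corner}\label{sec:setting}

This section describes the singularities of the pressure and the parameter sets under study. We then introduce the coordinates used in the proofs.

\subsection{Corner expansions of the pressure}\label{sec:exp}
Let $p\in H^1(\Omega)$ solve
\begin{equation}\label{eq:darcy}
-\nabla\cdot(\kappa\nabla p)=f\ \text{ in }\Omega,\qquad p=p_D\ \text{ on }\Gamma_D,\qquad-\kappa\,\partial_{\mathbf n}p=j_N\ \text{ on }\Gamma_N.
\end{equation}
We assume that $\kappa,f\in C^\infty(\overline\Omega)$ with $\kappa>0$, that each side lies in $\Gamma_D$ or in $\Gamma_N$, and that the data are smooth on each closed side. At a vertex $\vv$ of angle $\omega\in(0,\pi)$, let $\zeta$ be a complex coordinate in which $\vv=0$ and $\Omega\subset\{|\arg\zeta|<\omega/2\}$.

We use the following classical result~\cite{Dau,Kon}. The pressure is smooth on $\overline\Omega$ away from the vertices, and at each vertex it has an expansion
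\begin{equation}\label{eq:kon}
p\sim p(\vv)+\sum_\mu p_\mu,\qquad p_\mu=|\zeta|^\mu\sum_{l=0}^{l_\mu}(\log|\zeta|)^l\,Y_{\mu l}(\arg\zeta),
\end{equation}
with smooth $Y_{\mu l}$ and positive exponents $\mu$ tending to infinity. For every $M$, the remainder after sufficiently many terms is $C^M$ near $\vv$ and vanishes there to order $M$.

Let $\lambda_\vv$ be the least $\mu$ for which $p_\mu$ is not a polynomial, with $\lambda_\vv=\infty$ if there is none, and put $s_\vv:=\lambda_\vv+1-t$. We assume $s_\vv>0$ at all vertices, which is automatic for $t\le1$. Let $\cC_\mu$ be the span of the functions $\bar\zeta^{\,j}\zeta^{\mu-j}\log^l\zeta$, with integers $j,l\ge0$, and of their conjugates.

\begin{lemma}[Form of the corner terms]\label{lem:form}
Each $p_\mu$ belongs to $\cC_\mu$. If $\lambda=\lambda_\vv$ is finite, then $p_\lambda$ differs by a polynomial from $\Re F(\zeta)$, where $F(\zeta)=\zeta^\lambda Q(\log\zeta)$ for a polynomial $Q$, and $F$ is not a polynomial.
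\end{lemma}

We defer the short induction to Appendix~\ref{app:form}.

\subsection{Convex-uniform parameters}
For a set $\Theta_n\subset\Sph^2$ of $n$ points with fill distance $h_n$, define
\[
\cN_n:=\spn\{\sigma_k(\theta\cdot(x,1)):\theta\in\Theta_n\},\qquad E_n(u):=\inf_{v\in\cN_n}\|u-v\|_{H^t(\Omega)}.
\]
We allow complex coefficients, which does not change $E_n(u)$ for real $u$. The sets are \emph{quasi-uniform} if both $h_n$ and the separation distance are $\simeq\delta=n^{-1/2}$. By~\cite[Theorem~2.2]{LMX}, which requires no separation,
\begin{equation}\label{eq:jackson}
E_n(u)\lesssim h_n^{\,m-t}\|u\|_{H^m(\Omega)},\qquad t\le m\le k+\tfrac32=t+2\beta.
\end{equation}
For quasi-uniform sets, this gives $E_n(p)\lessapprox n^{-\min\{s/2,\beta\}}$ with $s=\min_\vv s_\vv$.

The neurons whose lines pass near a vertex occupy a thin strip of $\Sph^2$, on which the fill distance carries no information. We therefore count points in convex sets, by which we mean intersections of $\Sph^2$ with convex cones.

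\begin{definition}\label{def:cu}
The sequence $(\Theta_n)$ is \emph{convex-uniform} if for every $\epsilon>0$ there is an $m$ such that, for all large $n$:
\begin{itemize}
\item[(U1)] every convex set of area at least $n^{-1+\epsilon}$ contains a point of $\Theta_n$;
\item[(U2)] every convex set of area at most $n^{-1-\epsilon}$ contains at most $m$ points of $\Theta_n$;
\item[(U3)] $|\theta\pm\theta'|\gtrsim n^{-2}$ for distinct $\theta,\theta'\in\Theta_n$.
\end{itemize}
\end{definition}

Condition (U1) implies $h_n\lessapprox\delta$. It is a weak form of the property in Danzer's problem, for which random constructions are well known~\cite{SW}.

\begin{proposition}[Random parameters are convex-uniform]\label{prop:random}
Independent uniform points on $\Sph^2$ are almost surely convex-uniform. Moreover, the points of any quasi-uniform sequence can be moved randomly by $O(\delta)$ so that the result is quasi-uniform and almost surely convex-uniform.
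\end{proposition}

The perturbation, which does not involve $\Omega$, is constructed in Appendix~\ref{app:random}.

\subsection{Corner coordinates}\label{sec:coord}
An affine change of $x$ acts linearly on $\theta$, and hence preserves Definition~\ref{def:cu}. When working at one vertex, we may thus assume that
\[
(0,2)^2\subset\Omega\subset S:=(0,\infty)^2,\qquad \zeta=e^{i\omega/2}x_1+e^{-i\omega/2}x_2 .
\]
For $a\in\R^2$, let $\ell_a(x):=a_2-a_1x_1-x_2$. If $a_1,a_2>0$, then $\sigma_k(\ell_a)$ vanishes on $S$ outside a triangle at the vertex.

At a scale $0<r\le1$, the neuron $\sigma_k(\ell_a(\cdot/r))$ has the parameter direction $(-a_1,-1,ra_2)$. Let $\cA_n(r)$ be the set of those $a$ for which this direction belongs to $\Theta_n$. A square of side $\rho$ in the $a$-plane corresponds to a convex set with
\begin{equation}\label{eq:area}
\text{area}\lesssim r\rho^2,\qquad\text{and}\qquad \text{area}\gtrapprox r\rho^2\ \text{ if the square lies in }\{|a|\lesssim\Lambda\}.
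\end{equation}
We say that $\Theta_n$ has \emph{resolution $\rho$ at scale $r$} if $\cA_n(r)$ meets every square of side $\rho$ contained in
\[
I:=[\Lambda^{-1},\Lambda^{-1}+\Lambda]\times[0,\Lambda].
\]
Counting points shows that $\rho\ge\delta$ in that case.

Finally, put
\[
A(r):=\min\{1,(nr^2)^{-\beta}\},\qquad B(r):=(nr)^{-\beta},
\]
and define $\Phi$ on $[0,1]$ by
\begin{equation}\label{eq:Phi}
r^sA(r)^{\omega/\pi}B(r)^{1-\omega/\pi}=n^{-\Phi(q)},\qquad r=n^{-q}.
\end{equation}
This function is affine on $[0,\frac12]$ and on $[\frac12,1]$. Its values at $q=1,\frac12,0$ are the three entries in~\eqref{eq:alpha}, so that $\min\Phi=\alpha(s,\omega)$.

\section{Error analysis}\label{sec:analysis}

We show in this section that~\eqref{eq:Phi} is the error contributed by the scale $r$. The upper bound comes from analytic continuation in the direction of a ridge function, and the lower bound from a test function that is almost orthogonal to the neurons cutting off the corner.

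\subsection{Upper bound}
We begin by discretizing superpositions of these neurons. The proof combines local polynomial reproduction~\cite{Wen} with the Fourier slice theorem, whose use for $\mathrm{ReLU}^k$ networks follows~\cite{MSX}.

\begin{lemma}[Local quadrature]\label{lem:quad}
Suppose that $\Theta_n$ has resolution $\rho\le1$ at scale $r$. For every $\psi\in L^\infty(I)$, there is $v\in\cN_n$ such that
\[
\Big\|\int_I\psi(a)\sigma_k(\ell_a)\,da-v(r\,\cdot)\Big\|_{H^t(S)}\lessapprox\rho^{2\beta}\|\psi\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $\|\psi\|_\infty=1$, and divide $I$ into equal squares $Q$ with side between $C_0\rho$ and $2C_0\rho$. For large $C_0$, Markov's inequality gives $\sup_Q|P|\le2\max_{Q\cap\cA_n(r)}|P|$ for all polynomials of degree at most $k+1$. By the Hahn--Banach theorem, there is a measure on $Q\cap\cA_n(r)$ of total variation $\lesssim\rho^2$ that has the same moments up to this degree as $\psi\mathbf 1_Q\,da$. Let $\mu_Q$ be the difference of the two measures. The discrete measures define $v$, and the error is $e=\sum_Q\int\sigma_k(\ell_a)\,d\mu_Q$.

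For $|\gamma|\le t$, put $j=k-|\gamma|$, $\nu_Q=a_1^{\gamma_1}\mu_Q$, and $\nu=\sum_Q\nu_Q$. Then $\partial^\gamma e$ is a constant multiple of $e_\gamma:=\int\sigma_j(\ell_a)\,d\nu$. Each $\nu_Q$ has total variation $\lessapprox\rho^2$ and annihilates polynomials of degree $j+1$. For a Schwartz function $G$, the Sobolev embedding and the fractional Bramble--Hilbert lemma~\cite{DS} yield
\[
\Big|\int G\,d\nu\Big|\lessapprox\sum_Q\rho^2\rho^{j+1/2}|G|_{H^{j+3/2}(Q)}\lessapprox\rho^{j+3/2}|G|_{H^{j+3/2}(\R^2)}.
\]
By duality, $\int|\eta|^{-2j-3}|\hat\nu(\eta)|^2\,d\eta\lessapprox\rho^{2j+3}$.

For fixed $x_1$, the function $e_\gamma(x_1,\cdot)$ has compact support, and its Fourier transform is a constant multiple of $\xi^{-j-1}\hat\nu(-\xi x_1,\xi)$. On $S$, the error vanishes for $x_1>\Lambda^2$. Plancherel's theorem and the substitution $\eta=(-\xi x_1,\xi)$ therefore give
\[
\|e_\gamma\|_{L^2(S)}^2\lesssim\int_{|\eta_1|\le\Lambda^2|\eta_2|}|\eta_2|^{-2j-3}|\hat\nu(\eta)|^2\,d\eta\lessapprox\rho^{2j+3}\le\rho^{4\beta}.\qedhere
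\]
\end{proof}

The function $e^{-\zeta}$ is a ridge function with a complex direction. We reach it from the available real directions by a formula of Carleman type~\cite{Aiz}. The fraction $\omega/\pi$ arises as a harmonic measure in a strip.

\begin{lemma}[Approximation at one scale]\label{lem:atom}
Let $h_n\lessapprox\delta$, and let $U=P(x)e^{-\zeta}$ with a fixed polynomial $P$. Uniformly in $0<r\le1$,
\begin{equation}\label{eq:atom0}
E_n(U(\cdot/r))\lessapprox r^{1-t}A(r).
\end{equation}
If $\Theta_n$ has resolution $\rho\le1$ at scale $r$, then, uniformly in $r$ and $\rho$,
\begin{align}
E_n(U(\cdot/r))&\lessapprox r^{1-t}A(r)^{\omega/\pi}\rho^{2\beta(1-\omega/\pi)},\label{eq:atom1}\\
\inf_{v\in\cN_n}\|U-v(r\,\cdot)\|_{H^t(S)}&\lessapprox\rho^{2\beta(1-\omega/\pi)}.\label{eq:atom2}
\end{align}
\end{lemma}

\begin{proof}
Scaling and~\eqref{eq:jackson} with $m=t$ and $m=t+2\beta$ give
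\begin{equation}\label{eq:scaled}
E_n(W(\cdot/r))\lessapprox r^{1-t}A(r)\|W\|_{H^{k+2}(S)}
\end{equation}
for every $W\in H^{k+2}(S)$. This contains~\eqref{eq:atom0}, and also~\eqref{eq:atom1} if $\rho^{2\beta}\ge A(r)$.

Fix a small $\epsilon>0$. For $\varkappa\in\mathbb C$ with $|\varkappa-1|\le\epsilon/2$, let
\[
U_y(x):=\exp\big(-\varkappa(e^yx_1+e^{-y}x_2)\big),\qquad 0\le\Im y\le b:=\tfrac\pi2-2\epsilon.
\]
Cauchy's formula for the derivatives of $\xi\mapsto e^{-\xi\cdot x}$ on $\mathbb C^2$ expresses $U$ as an integral, against a fixed finite measure, of such functions $U_{y_0}$ with $|y_0-i\omega/2|\le\epsilon$. It thus suffices to approximate $U_{y_0}$ uniformly in $(\varkappa,y_0)$. Write $b_0=\Im y_0$.

On $S$ we have $|U_y(x)|\le\exp(-ce^{-|\Re y|}|x|)$, and hence $\|U_y\|_{H^{k+2}(S)}\lesssim e^{C|\Re y|}$. For $0\le T\lesssim\log n$, the residue theorem gives
\[
U_{y_0}=\int_\R U_yK(y)\,dy-\int_{\R+ib}U_yK(y)\,dy=:W_0-W_1,\qquad K(y):=\frac{e^{iT(y-y_0)-(y-y_0)^2}}{2\pi i\,(y-y_0)}.
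\]
The second term satisfies $\|W_1\|_{H^{k+2}(S)}\lesssim e^{-T(b-b_0)}$. For real $y$, $a_1=e^{2y}$, and $x\in S$,
\[
U_y(x)=\frac{(\varkappa e^{-y})^{k+1}}{k!}\int_0^\infty\exp(-\varkappa e^{-y}a_2)\,\sigma_k(\ell_a(x))\,da_2 .
\]
Consequently, $W_0=\int_{(0,\infty)^2}\psi(a)\sigma_k(\ell_a)\,da$ with
\[
|\psi(a)|\lesssim e^{Tb_0}\exp\big(-c\log^2a_1-\tfrac12a_2a_1^{-1/2}\big).
\]
Since $\|\sigma_k(\ell_a)\|_{H^t(S)}\lesssim(a_1+a_1^{-1}+a_2)^C$, the part of this integral outside $I$ is negligible in $H^t(S)$. Lemma~\ref{lem:quad} provides $v\in\cN_n$ with $\|W_0-v(r\,\cdot)\|_{H^t(S)}\lessapprox e^{Tb_0}\rho^{2\beta}$. Applying~\eqref{eq:scaled} to $W_1$, we obtain
\[
E_n(U_{y_0}(\cdot/r))\lessapprox r^{1-t}\big(e^{Tb_0}\rho^{2\beta}+e^{-T(b-b_0)}A(r)\big).
\]
With $e^{Tb}=A(r)\rho^{-2\beta}$, both terms in parentheses equal $A(r)^{b_0/b}\rho^{2\beta(1-b_0/b)}$. As $b_0/b=\omega/\pi+O(\epsilon)$ and $\rho\ge\delta$, this proves~\eqref{eq:atom1}. For~\eqref{eq:atom2}, we approximate $W_1$ by zero and take $e^{Tb}=\rho^{-2\beta}$.
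\end{proof}

\begin{proposition}[Upper bound for corner terms]\label{prop:upper}
Let $h_n\lessapprox\delta$, $u\in\cC_\mu$, and $s=\mu+1-t>0$. There are finitely many functions $U$ as in Lemma~\ref{lem:atom} such that
\begin{equation}\label{eq:scales}
E_n(u)\lessapprox n^{-s}+n^{-\beta}+\max_U\sup_{1/n\le r\le1}r^\mu E_n(U(\cdot/r)).
\end{equation}
If {\rm(U1)} holds, then $E_n(u)\lessapprox n^{-\alpha(s,\omega)}$.
\end{proposition}

\begin{proof}
For $\Re\zeta>0$ and $\Re\nu<0$, splitting the gamma integral at $1$ gives
\[
\zeta^\nu=\frac1{\Gamma(-\nu)}\int_1^\infty e^{-\xi\zeta}\xi^{-\nu-1}\,d\xi+\frac1{\Gamma(-\nu)}\sum_{m\ge0}\frac{(-\zeta)^m}{m!\,(m-\nu)}.
\]
The last term is entire in $(\nu,\zeta)$, and the identity extends to all $\nu$. We differentiate $l$ times in $\nu$, set $\nu=\mu-j$, and substitute $r=1/\xi$. With $U=\bar\zeta^{\,j}e^{-\zeta}$, this yields
\[
\bar\zeta^{\,j}\zeta^{\mu-j}\log^l\zeta=\int_0^1r^\mu Q(\log r)\,U(x/r)\,\frac{dr}r+u_0(x),
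\]
where $Q$ is a polynomial and $u_0\in C^\infty(\R^2)$. The range $r<1/n$ contributes $\lessapprox n^{-s}$ in $H^t(\Omega)$, and $E_n(u_0)\lessapprox n^{-\beta}$ by~\eqref{eq:jackson}. Since $E_n$ is a seminorm invariant under conjugation, \eqref{eq:scales} follows.

Now assume (U1), and let $\rho=n^\epsilon(nr)^{-1/2}$. If $\rho\le1$, then $\Theta_n$ has resolution $\rho$ at scale $r$ by~\eqref{eq:area}. If $\rho>1$, then~\eqref{eq:atom1} follows from~\eqref{eq:atom0}. In both cases, the term with $r=n^{-q}$ in~\eqref{eq:scales} is $\lessapprox n^{-\Phi(q)+2\beta\epsilon}$, and $\epsilon$ is arbitrary.
\end{proof}

\subsection{Lower bound}\label{sec:lower}
Let $(\Theta_n)$ be convex-uniform. A derivative of order $t$ maps $\cN_n$ into the corresponding space with $k-t$ in place of $k$. It therefore suffices to state the next three lemmas for $t=0$ and $k\ge0$, so that $2\beta=k+\frac32$.

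We call $V$ \emph{tame} if it is a polynomial of degree at most $k$ plus a combination of at most $n$ neurons with unit parameters, all coefficients being $O(n^C)$. Reversing the orientation of a neuron changes it only by a sign and a polynomial. Hence, a tame function can be written as
\begin{equation}\label{eq:tame}
V=P+W(x_1)+\sum_{a\in\cA}c_a\sigma_k(\ell_a),\qquad |c_a|(1+|a|)^k\lesssim n^C,
\end{equation}
where the polynomial $P$ and the contribution $W$ of the vertical lines are tame. Affine maps whose coefficients and inverse coefficients are $O(n^C)$ preserve tameness.

\begin{lemma}[Coefficient bound]\label{lem:tame}
Suppose $(0,2)^2\subset\Omega$. Every $v\in\cN_n$ with $\|v\|_{L^2(\Omega)}\lesssim1$ agrees on $(n^{-2},1)^2$ with a tame function whose parameters lie in $\Theta_n$.
\end{lemma}

\begin{proof}
Collect into a polynomial $P$ the neurons whose lines miss this square. The line of any other $\theta$ contains a segment of length $\simeq n^{-2}$ in $\Omega$ at distance $\gtrsim n^{-2}$ from $\partial\Omega$. For $\theta'\ne\theta$, the maximum of $|\theta'\cdot(x,1)|$ on the segment is $\gtrsim n^{-4}$ by (U3). This function is therefore below $cn^{-5}$ on less than a fraction $1/n$ of the segment. It follows that some disc in $\Omega$ of radius $\simeq n^{-5}$, centered on the segment, meets no other line. On this disc, $v$ equals $c_\theta\sigma_k(\theta\cdot(x,1))$ plus a polynomial of degree at most $k$, and scaling gives $|c_\theta|\lesssim n^{5(k+1)}$. The bound for $P$ follows by subtraction.
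\end{proof}

The next lemma bounds smooth averages of the coefficients by the approximation error. It is an inequality of Ingham type~\cite{Ing}, related to the high-frequency estimates for separated parameters in~\cite{YLMX,MX}. We admit clusters by means of a product modeled on Tur\'an's method~\cite{Tur}.

\begin{lemma}[Averages of the coefficients]\label{lem:avg}
Let $V$ be tame as in~\eqref{eq:tame}. Fix $\epsilon>0$ and $m$, and let $n^{-C}\le\rho\le n^{-\epsilon}$ and $H\le n^C$. Let $D\subset\{|x|\le\Lambda^C\}$ be open, and let all derivatives of $u$ be $\lessapprox n^C$ on $D$. Suppose that $\Psi$ is smooth and supported in $\{|a|\le\Lambda^C\}$, and that:
\begin{itemize}
\item[(i)] $\|\partial^\gamma\Psi\|_{L^2}\lessapprox H(n^\epsilon\rho)^{-|\gamma|}$ for every $\gamma$;
\item[(ii)] no square of side $\rho$ contains more than $m$ points of $\cA\cap\supp\Psi$;
\item[(iii)] for each $a\in\supp\Psi$, the line $\ell_a=0$ passes through the center of a disc of radius $\Lambda^{-C}$ in $D$.
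\end{itemize}
Then
\[
\Big|\sum_{a\in\cA}c_a\Psi(a)\Big|\lessapprox H\rho^{-2\beta}\|u-V\|_{L^2(D)}+O(n^{-\infty}).
\]
\end{lemma}

\begin{proof}
We first normalize. If $x^0$ lies on the line of $a^0$, the substitution $x=x^0+d\,(y_1,y_2-a_1^0y_1)$ turns $\ell_a(x)$ into $d\,\ell_{a'}(y)$, where $a'=(a_1-a_1^0,\ell_a(x^0)/d)$. We use it with $d$ a negative power of $\Lambda$, after a partition of unity in $a$ with $\lessapprox1$ terms. At the cost of dividing $\rho$ by a power of $\Lambda$, we may then assume
\[
D=(-1,1)^2,\qquad\supp\Psi\subset[-1,1]\times[-\tfrac14,\tfrac14].
\]

Next, we interpolate $\Psi$ on $\cA$ by a function of high frequency. Choose a Schwartz function $K$ with $K(0)=1$ and with $\hat K$ supported in the unit disc about $(0,10)$. Put
\[
\Pi(a):=1-\prod_{a'\in\cA\cap\supp\Psi}\Big(1-K\Big(\frac{a-a'}\rho\Big)\Big),
\]
so that $\Psi\Pi=\Psi$ on $\cA$. By (ii), $\sum_{a'}|(\partial^\gamma K)((a-a')/\rho)|\lesssim1$ for every $\gamma$. Every subproduct is thus bounded, and Leibniz's rule gives $|\partial^\gamma\Pi|\lesssim\rho^{-|\gamma|}$.

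Let $\Psi_1$ be obtained from $\Psi$ by a smooth frequency cutoff that equals $1$ for $|\eta|\le1/(2\rho)$ and $0$ for $|\eta|\ge1/\rho$, and set $G:=\Psi_1\Pi$. By (i), $\Psi-\Psi_1$, and hence $G-\Psi\Pi$, is negligible in every Schwartz seminorm. Interpolation between integer orders gives $\|G\|_{H^{2\beta}}\lessapprox H\rho^{-2\beta}$. Each term in the expansion of $\Pi$ is a product of $j\ge1$ factors $K$, with spectrum in $\{|\eta_1|\le j/\rho,\ \eta_2\ge9j/\rho\}$. Therefore,
\begin{equation}\label{eq:cone}
\supp\hat G\ \text{ is a compact subset of }\ \{|\eta_1|\le\eta_2/4,\ \eta_2\ge8/\rho\}.
\end{equation}

We now define
\[
\chi(x):=\int_\R(\partial_2^{k+2}G)(a_1,x_2+a_1x_1)\,da_1=\frac1{2\pi}\int_\R(i\xi)^{k+2}\hat G(-\xi x_1,\xi)e^{i\xi x_2}\,d\xi.
\]
By~\eqref{eq:cone}, $\chi$ is a Schwartz function supported in $\{|x_1|\le\frac14\}$, and its frequencies in $x_2$ are at least $8/\rho$. In particular, it annihilates $P+W(x_1)$. Integrating first in $x_2$ and then substituting $\eta=(-\xi x_1,\xi)$, we find
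\[
\int\chi\,\sigma_k(\ell_a)\,dx=\frac{k!}{2\pi}\iint i\xi\,\hat G(-\xi x_1,\xi)e^{i\xi(a_2-a_1x_1)}\,d\xi\,dx_1=2\pi i\,k!\,G(a).
\]
Thus $\int\chi V=2\pi i\,k!\sum_ac_a\Psi(a)+O(n^{-\infty})$. The same substitution and Plancherel's theorem give $\|\chi\|_{L^2}\lesssim\|G\|_{H^{2\beta}}\lessapprox H\rho^{-2\beta}$.

If $|x_1|\le\frac14$ and $|x_2|\ge\frac34$, the line of integration defining $\chi$ misses $\supp\Psi$. There we may replace $G$ by $G-\Psi\Pi$, so that $\chi$ is negligible with rapid decay in $x_2$. Let $\chi_0(x_2)$ be a smooth cutoff supported in $(-1,1)$ and equal to $1$ on $[-\frac34,\frac34]$. Then
\[
\int\chi V=\int_D\chi\chi_0(V-u)+\int_D\chi\chi_0u+O(n^{-\infty}).
\]
By the frequency support of $\chi$, the last integral is $\lesssim\rho^M\|\chi\|_{L^2}\|\partial_2^M(\chi_0u)\|_{L^2(D)}$ for every $M$, and is therefore negligible. The Cauchy--Schwarz inequality bounds the remaining term.
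\end{proof}

For $T\simeq\log n$, our test function is
\[
\phi(x):=\varphi(x_1)\overline{\varphi(x_2)},\qquad\varphi(y):=y^{-1+iT}e^{-\log^2y}\,\mathbf 1_{y>0}.
\]
Its $L^2$ norm does not depend on $T$, and its mass outside $[\Lambda^{-1},\Lambda]^2$ is negligible, even with a weight $|x|^{\pm M}$. Each moment $\int y^j\varphi\,dy=\sqrt\pi\,e^{(j+iT)^2/4}$ is negligible as well.

\begin{lemma}[The test function]\label{lem:test}
We have
\begin{equation}\label{eq:split}
\int\phi\,\sigma_k(\ell_a)\,dx=\Psi_+(a)+\Psi_-(a)+(1+|a|)^k\,O(n^{-\infty}),
\end{equation}
where $\Psi_\pm$ is smooth and supported in $\{\frac1{2\Lambda}\le\pm a_1\le2\Lambda,\ |a_2|\le2\Lambda^3\}$, and $a_2\ge\frac1{2\Lambda}$ on $\supp\Psi_+$. For every $\gamma$,
\[
|\partial^\gamma\Psi_+|\lessapprox e^{-\pi T},\qquad|\partial^\gamma\Psi_-|\lessapprox1.
\]
Furthermore, let $u=\Re F(\zeta)$, where $F=\zeta^\lambda Q(\log\zeta)$ is not a polynomial and $\lambda>-1$. If $r=n^{-q}$ with fixed $q>0$, then
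\begin{equation}\label{eq:pair}
\Big|\int\phi(x)u(rx)\,dx\Big|\gtrapprox r^\lambda e^{-(\pi-\omega)T}.
\end{equation}
\end{lemma}

The proof consists of contour shifts and is carried out in Appendix~\ref{app:test}. We now return to general $t$.

\begin{proposition}[Lower bounds]\label{prop:lower}
Let $(\Theta_n)$ be convex-uniform.
\begin{itemize}
\item[(a)] If $u=\Re F(\zeta)$, where $F=\zeta^\lambda Q(\log\zeta)$ is not a polynomial, and $s=\lambda+1-t>0$, then $E_n(u)\gtrapprox n^{-\alpha(s,\omega)}$.
\item[(b)] If $u\in H^t(\Omega)\cap C^\infty(\Omega)$ is not a polynomial of degree at most $k$, then $E_n(u)\gtrapprox n^{-\beta}$.
\end{itemize}
\end{proposition}

\begin{proof}
(a) Applying $\partial_1^t$ replaces $(k,\lambda,t)$ by $(k-t,\lambda-t,0)$ and preserves $s$, $\beta$, and the form of $u$. We therefore take $t=0$. Let $V$ be the tame function that Lemma~\ref{lem:tame} assigns to the best approximation of $u$. Fix $0<q<1$, let $r=n^{-q}$, and choose $T$ by
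\[
e^{\pi T}=A(r)/B(r)=\min\{nr,1/r\}^\beta,
\]
so that $T\simeq\log n$. The properties of $\phi$, \eqref{eq:tame}, and~\eqref{eq:split} give
\[
\int\phi(x)u(rx)\,dx=\Sigma_++\Sigma_-+O\big(r^{-1}E_n(u)\big)+O(n^{-\infty}),\qquad\Sigma_\pm:=\sum_{a\in\cA}c_ar^k\Psi_\pm(a_1,a_2/r).
\]

For $\Sigma_+$, we apply Lemma~\ref{lem:avg} to $V(r\,\cdot)$, $u(r\,\cdot)$, and $\Psi_+$, with
\[
D=(\Lambda^{-5},\Lambda^5)^2,\qquad H=e^{-\pi T},\qquad\rho=n^{-\epsilon}(nr)^{-1/2}.
\]
Condition (ii) follows from (U2) and~\eqref{eq:area}, applied to both orientations. Condition (iii) holds at the midpoint of the chord of each line in $S$. Since $rD\subset(n^{-2},1)^2$, the $L^2(D)$ error is at most $r^{-1}E_n(u)$. As $\epsilon$ is arbitrary,
\[
|\Sigma_+|\lessapprox e^{-\pi T}B(r)^{-1}r^{-1}E_n(u)+O(n^{-\infty}).
\]

The lines contributing to $\Sigma_-$ have slopes in $[\frac1{2\Lambda},2\Lambda]$ and pass within $2r\Lambda^3$ of the vertex, so they run into the interior of $\Omega$. We apply Lemma~\ref{lem:avg} to $V$, $u$, and $r^k\Psi_-(a_1,a_2/r)$, with
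\[
D=(\Lambda^{-2},1)^2,\qquad H=r^{k+1/2},\qquad\rho=n^{-\epsilon}\min\{\delta,r\}.
\]
Here (ii) follows from (U2) at scale $1$, and (iii) holds at the point with $x_1=1/(2+2|a_1|)$. The result is
\[
|\Sigma_-|\lessapprox A(r)^{-1}r^{-1}E_n(u)+O(n^{-\infty}).
\]

By~\eqref{eq:pair} and the choice of $T$,
\[
E_n(u)\gtrapprox r^{\lambda+1}A(r)e^{-(\pi-\omega)T}=n^{-\Phi(q)}.
\]
This holds for every $q\in(0,1)$, and $\Phi$ is continuous with minimum $\alpha(s,\omega)$.

(b) Some directional derivative of order $k+1$ of $u$ is nonzero at an interior point. Choose affine coordinates with $[0,2]^2\subset\Omega$ and $\partial_2^{k+1}u(\frac12,\frac12)\ne0$, and reduce to $t=0$ by applying $\partial_2^t$. Let $\phi_1$ be the derivative $\partial_2^{k+1}$ of a fixed bump function on a small disc about $(\frac12,\frac12)$, so that $\int\phi_1u\ne0$. Then $\phi_1$ annihilates polynomials of degree at most $k$, and $a\mapsto\int\phi_1\sigma_k(\ell_a)$ is smooth and vanishes unless the line meets the disc.

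With $V$ as above, split $\int\phi_1V$ by a smooth partition of unity in the direction of the lines, into slopes of modulus at most $2$ and at least $1$. Lemma~\ref{lem:avg} applies to each part with $D=(\frac14,\frac34)^2$, $H=1$, and $\rho=n^{-\epsilon}\delta$, after interchanging $x_1$ and $x_2$ for the second part. We obtain $1\lessapprox n^\beta E_n(u)$.
\end{proof}

Part (b) is a version, for clustered parameters, of the saturation bounds in~\cite{YLMX,MX}.

\subsection{The exact exponent}

\begin{theorem}[Approximation rate of the Darcy pressure]\label{thm:main}
Let $p$ be as in Section~\ref{sec:exp}, and suppose that it is not a polynomial of degree at most $k$. For every convex-uniform sequence,
\[
\inf_{v\in\cN_n}\|p-v\|_{H^t(\Omega)}=n^{-\alpha+o(1)},\qquad
\alpha=\min_\vv\,\min\Big\{s_\vv,\ \frac{s_\vv}2+\Big(1-\frac{\omega_\vv}\pi\Big)\frac\beta2,\ \beta\Big\}.
\]
For the random parameters of Proposition~\ref{prop:random}, this holds almost surely for all polygons and all data simultaneously.
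\end{theorem}

\begin{proof}
By convexity, each term of~\eqref{eq:kon} is defined on all of $\Omega$ and is smooth away from its own vertex. By Lemma~\ref{lem:form}, $p$ is the sum of a function in $H^{k+2}(\Omega)$ and finitely many terms from the classes $\cC_\mu$ with $\mu\ge\lambda_\vv$. The upper bound follows from~\eqref{eq:jackson} and Proposition~\ref{prop:upper}.

If $\alpha=\beta$, the lower bound is Proposition~\ref{prop:lower}(b). Otherwise, restrict to a small triangle at a vertex attaining the minimum, which can only decrease the error. There $p=\Re F(\zeta)+\tilde p$, where $\tilde p$ consists of an $H^{k+2}$ function and finitely many terms with $\mu>\lambda_\vv$. Since $\alpha(\cdot,\omega)$ increases strictly until it reaches $\beta$, the error for $\tilde p$ on the triangle is $O(n^{-\alpha'})$ with $\alpha'>\alpha$. Proposition~\ref{prop:lower}(a) and the triangle inequality give the claim.
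\end{proof}

The exponent at a vertex equals $s_\vv$, twice the Sobolev exponent, exactly when $s_\vv\le(1-\omega_\vv/\pi)\beta$.

A DetONet with trunk space $\cN_n$ approximates a map $g:\Xi\to H^t(\Omega)$ on a set $\Xi$ of input codes. Its trunk error in~\cite[Section~3.1]{LL} is $\|E_n(g(\cdot))\|_{L^2(\Xi)}$.

\begin{corollary}[Trunk error of the DetONet]\label{cor:det}
Let the trunk parameters be convex-uniform. Fix numbers $\lambda_\vv>\max\{0,t-1\}$ and the corresponding $\alpha$. Let $X$ be the sum of $H^{k+3/2}(\Omega)$ and a finite-dimensional space spanned by corner terms in $\cC_\mu$ with $\mu\ge\lambda_\vv$. If $g\in L^2(\Xi;X)$, the trunk error is $\lessapprox n^{-\alpha}$.

Conversely, suppose that $g(z)$ is a pressure as in Theorem~\ref{thm:main}, with exponent $\alpha$, on a set of codes of positive measure. Then the $L^2(\Xi;H^t(\Omega))$ error is $\gtrapprox n^{-\alpha}$ for every branch and every readout.
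\end{corollary}

\begin{proof}
Proposition~\ref{prop:upper} and~\eqref{eq:jackson} give $E_n(u)\lessapprox n^{-\alpha}\|u\|_X$, which we integrate over $\Xi$. Every prediction lies in $\cN_n$, so its error is at least $E_n(g(z))$. The converse follows from Fatou's lemma applied to $n^{2\alpha+\epsilon}E_n(g(z))^2$.
\end{proof}

\section{Quasi-uniform trunks and the ENN trace constant}\label{sec:qu}

The theory in~\cite{KJL,LL} assumes only quasi-uniformity, and the computations in~\cite{LL} use Fibonacci points. We compare these cases with Theorem~\ref{thm:main}, and then apply Lemma~\ref{lem:atom} to the trace constant.

\subsection{Dependence on the parameter set}
By \emph{Fibonacci neurons} we mean $\sigma_k(\theta_j\cdot(x-x_c,1))$, $0\le j<n$, where $x_c\in\Omega$ is fixed and $\theta_j$ has last coordinate $1-(2j+1)/n$ and longitude $2\pi j\mathfrak g$, with $\mathfrak g=(1+\sqrt5)/2$.

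\begin{lemma}[Resolution of the Fibonacci set]\label{lem:fib}
The Fibonacci neurons satisfy $h_n\lesssim\delta$. At each vertex and each scale $r\le n^{-1/3}$, they have resolution
\[
\rho=\Lambda^C\max\{n^{-1/6},\ n^{-1/2}r^{-2/3}\}
\]
for a suitable $C$, provided that $\rho\le1$.
\end{lemma}

Appendix~\ref{app:fib} derives this by locating lattice points near a curved arc.

\begin{theorem}[Quasi-uniformity does not determine the rate]\label{thm:qu}
Let $p$ be as in Section~\ref{sec:exp}, with $s:=\min_\vv s_\vv<2\beta$.
\begin{itemize}
\item[(a)] There is a quasi-uniform sequence for which $E_n(p)=n^{-s/2+o(1)}$.
\item[(b)] The Fibonacci neurons satisfy $E_n(p)\lessapprox n^{-\alpha_F}$, where
\[
\alpha_F:=\min_\vv\,\min\Big\{\frac{3s_\vv}4,\ \frac{s_\vv}2+\Big(1-\frac{\omega_\vv}\pi\Big)\frac\beta3,\ \frac{s_\vv+\beta}3,\ \beta\Big\}>\frac s2 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
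(a) The upper bound is~\eqref{eq:jackson}. Take a vertex with $s_\vv=s$, and write $\lambda=\lambda_\vv$. The parameters of the lines through it form a great circle. Starting from any quasi-uniform set, multiply the polar angle in each of the two hemispheres by $1-\delta$. The set remains quasi-uniform, and no line now passes within $c\delta$ of the vertex. Every network is thus a polynomial of degree at most $k$ in that neighborhood.

Modulo polynomials of degree at most $\max\{k,\lambda\}$, Lemma~\ref{lem:form} gives
\[
\delta^{-\lambda}p(\delta x)=\Re\big(\zeta^\lambda Q(\log\zeta+\log\delta)\big)+o(1)\qquad\text{in }H^t(S\cap\{|x|<c\}).
\]
The main term is a nonzero polynomial in $\log\delta$ with values in the quotient space, so its quotient norm is bounded below as $\delta\to0$. Scaling the $H^t$ seminorm yields $E_n(p)\gtrsim\delta^s$.

(b) We decompose $p$ as in the proof of Theorem~\ref{thm:main} and use~\eqref{eq:scales} with $r=n^{-q}$. We apply~\eqref{eq:atom1} and Lemma~\ref{lem:fib} if $q\ge\frac13$ and $\rho\le1$, and~\eqref{eq:atom0} otherwise. The resulting exponent is continuous and piecewise affine in $q$, with breaks at $\frac13$, $\frac12$, and $\frac34$, and it increases for $q\ge\frac34$. Its values at $q=\frac34,\frac12,\frac13,0$ are the four entries of $\alpha_F$. Each exceeds $s/2$ because $s<2\beta$.
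\end{proof}

In particular, independent random parameters can outperform quasi-uniform ones by a power of $n$.

\subsection{The trace constant}
Let $k\ge2$, and let $\kappa\in W^{1,\infty}(\Omega)$ be bounded below by a positive constant. Fix a partition of $\Omega$, denote its interior and Dirichlet edges by $\mathcal E_h^1$, and put $\hat h_e=\min\{h_e,\delta\}$, where $h_e$ is the diameter of $e$. The trace constant of~\cite[Lemma~3.4]{KJL} is
\[
C_{\rm tr}(n):=\sup_{v\in\cN_n,\ \nabla v\ne0}\frac{\sum_{e\in\mathcal E_h^1}\hat h_e\|\kappa^{1/2}\nabla v\|_{L^2(e)}^2}{\|\kappa^{1/2}\nabla v\|_{L^2(\Omega)}^2+\tau\|\nabla\cdot\kappa\nabla v\|_{L^2(\Omega)}^2},
\]
where $0\le\tau\lesssim\delta^2$, a range that includes the choices in~\cite{KJL,LL}. It enters the continuity estimate of~\cite{KJL} and the coefficient perturbation estimate of~\cite[Section~4.3]{LL}.

\begin{theorem}[Growth of the trace constant]\label{thm:trace}
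Suppose that a Dirichlet side ends at a vertex of angle $\omega$, and let $\nu=(1-\omega/\pi)(2k-1)/4$. Then
\[
C_{\rm tr}(n)\gtrapprox
\begin{cases}
n^{\nu/(2+2\nu)}&\text{for convex-uniform parameters},\\
n^{\nu/(3+4\nu)}&\text{for Fibonacci neurons}.
\end{cases}
\]
For $k=3$ on a square, the exponents are $5/26$ and $5/44$.
\end{theorem}

\begin{proof}
Let $r=w\delta$, where $w=n^{-\nu/(2+2\nu)}$ in the first case and $w=n^{-\nu/(3+4\nu)}$ in the second. At this scale, \eqref{eq:area} and Lemma~\ref{lem:fib} give the resolutions $\rho\lessapprox n^{-1/4}w^{-1/2}$ and $\rho\lessapprox n^{-1/6}w^{-2/3}$, respectively. In both cases $\rho^{2\nu}\lessapprox w$. By~\eqref{eq:atom2} with $t=2$, there is a real $v\in\cN_n$ with
\[
\|\Re e^{-\zeta}-v(r\,\cdot)\|_{H^2(S)}\lessapprox w .
\]
In the original Euclidean coordinates, $\Re e^{-\zeta}$ is harmonic and its gradient vanishes nowhere. The trace theorem and scaling therefore give
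\[
\|\nabla v\|_{L^2(\Gamma_D)}^2\gtrsim r^{-1},\qquad\|\nabla v\|_{L^2(\Omega)}^2\lesssim1,\qquad\delta^2\|\Delta v\|_{L^2(\Omega)}^2\lessapprox\delta^2w^2r^{-2}=1 .
\]
For large $n$, all $\hat h_e$ equal $\delta$, so the numerator is $\gtrsim1/w$. Since $\nabla\cdot\kappa\nabla v=\kappa\Delta v+\nabla\kappa\cdot\nabla v$, the denominator is $\lessapprox1$.
\end{proof}

The values of $C_{\rm tr}$ reported in~\cite[Section~5.3]{LL} stay below $2.7$ for $n\le1024$. This is compatible with the theorem, since $1024^{5/44}\approx2.2$ and those computations use a numerically truncated basis of $\cN_n$. The theorem does not affect the estimates that avoid $C_{\rm tr}$, such as the stability of the conservation layer in~\cite{LL}.

\section{Examples}\label{sec:examples}

We evaluate the exponents on $\Omega=(0,1)^2$ for $k=3$ and $t=1$, so that $\beta=7/4$ and $s_\vv=\lambda_\vv$. At a right angle, all exponents in~\eqref{eq:kon} are integers, and $\lambda_\vv$ is the first degree at which no polynomial satisfies the equation and both boundary conditions. Consider the corner at the origin, with $p$ constant on $x_1=0$.
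\begin{itemize}
\item If a flux with $j_N(0)\ne0$ is prescribed on $x_2=0$, then $\lambda=1$, because a multiple of $x_1$ has no flux through that side.
\item If $p$ is also constant on $x_2=0$ and $f(0)\ne0$, then $\lambda=2$, because $x_1x_2$ is harmonic.
\item If $f=0$ and there is no flux through $x_2=0$, as in~\cite[Section~5]{LL}, then $p_1$ and $p_2$ are multiples of $x_1$ and $x_1^2$, so that $\lambda\ge3$. The admissible cubics $x_1^3$ and $x_1x_2^2$ have Laplacians proportional to $x_1$. The coefficient of $x_2$ in $\Delta p_3$ is $-\partial_1p(0)\,\partial_1\partial_2\log\kappa(0)$, and $\lambda=3$ whenever this is nonzero.
\end{itemize}

\begin{table}[ht]
\centering
\caption{Proved $H^1$ exponents for $\mathrm{ReLU}^3$ neurons on a square, where $\lambda=\min_\vv\lambda_\vv$.}\label{tab:rates}
\medskip
\begin{tabular}{cccc}
\toprule
$\lambda$ & Worst quasi-uniform (exact) & Fibonacci (at least) & Convex-uniform (exact)\\
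\midrule
$1$ & $1/2$ & $3/4$ & $15/16$\\
$2$ & $1$ & $5/4$ & $23/16$\\
$3$ & $3/2$ & $19/12$ & $7/4$\\
\bottomrule
\end{tabular}
\end{table}

Table~\ref{tab:rates} lists the results. With $f=0$ and the boundary conditions of~\cite{LL}, a convex-uniform trunk reaches the exponent $7/4$ for every smooth conductivity. No reflection symmetry is needed, although the pressure is in general not in $H^4(\Omega)$.

\section{Conclusion}\label{sec:conclusion}

Fixed $\mathrm{ReLU}^k$ features can resolve a convex corner well below the scale $n^{-1/2}$ without being adapted to it. For convex-uniform parameters, the convergence exponent of a Darcy pressure is determined by its singular exponents and the opening angles through~\eqref{eq:alpha}. The neurons responsible for this gain also rule out a uniform bound on the ENN trace constant.

The results concern best approximation in exact arithmetic, hold up to factors $n^{o(1)}$, and have not been tested numerically. We do not claim that the Fibonacci exponent or the growth rates of the trace constant are sharp. Nonconvex polygons and higher dimensions are not treated.

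\appendix

\section{Proof of Lemma~\ref{lem:form}}\label{app:form}

We use $\cC_\mu$ for all real $\mu$. Differentiation maps $\cC_\mu$ into $\cC_{\mu-1}$, and multiplication by $\zeta$ or $\bar\zeta$ maps it into $\cC_{\mu+1}$. Integrating the holomorphic and antiholomorphic factors separately shows that $\Delta=4\partial_\zeta\partial_{\bar\zeta}$ maps $\cC_\mu$ onto $\cC_{\mu-2}$.

Insert~\eqref{eq:kon} into $\Delta p=-f/\kappa-\nabla\log\kappa\cdot\nabla p$ and expand the coefficients in Taylor series. Then $\Delta p_\mu$ is a sum of a homogeneous polynomial and of homogeneous polynomials times first derivatives of earlier terms. By induction, $\Delta p_\mu\in\cC_{\mu-2}$. Hence $p_\mu=u_\mu+H$, where $u_\mu\in\cC_\mu$ is real, and $H$ is harmonic and annihilated by a power of $x\cdot\nabla-\mu$.

The holomorphic function $\partial_\zeta H$ is annihilated by a power of $\zeta\partial_\zeta-(\mu-1)$, so it equals $\zeta^{\mu-1}$ times a polynomial in $\log\zeta$. Since $H$ vanishes at the vertex, $H=\Re(\zeta^\mu Q(\log\zeta))\in\cC_\mu$. For $\mu=\lambda_\vv$, all earlier terms are polynomials, and $u_\mu$ can be chosen as a polynomial. \qed

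\section{Proof of Proposition~\ref{prop:random}}\label{app:random}

Let $y_1,\dots,y_n$ be quasi-uniform with fill distance $h_n$, and write $D(y,h)$ for a spherical cap. Draw $\theta_1,\dots,\theta_n$ successively, with $\theta_j$ uniform in
\[
D(y_j,h_n)\setminus\bigcup_{i<j}D(\theta_i,c_0\delta).
\]
A cap of radius $O(\delta)$ contains $O(1)$ of the $\theta_i$, independently of $c_0$. For small $c_0$, at least half of $D(y_j,h_n)$ is therefore available at each step. The new set has separation at least $c_0\delta$ and fill distance at most $2h_n$.

Let $f_j$ be the conditional density of $\theta_j$ given its predecessors, and let $Z=\bigcup_iD(\theta_i,c_0\delta)$. There are deterministic $\bar f_j\ge f_j$ with $\sum_j\bar f_j\lesssim n$, and $\sum_jf_j\gtrsim n$ outside $Z$. Both statements also hold for independent uniform points, with $Z=\emptyset$, and we treat the two models together.

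Project $\Sph^2$ radially onto the faces of a cube, and let $R$ be a rectangle in the plane of a face. The upper bound on the densities gives
\begin{equation}\label{eq:many}
\mathbb P(R\text{ contains more than }m\text{ points})\le(Cn|R|)^{m+1}.
\end{equation}
Suppose next that $R$ lies in the face and has a side of length $L\ge\delta$. A segment in $R$ parallel to this side meets $O(L/\delta)$ of the caps in $Z$, each in length $O(c_0\delta)$. For small $c_0$, the set $Z$ thus covers at most half of $R$. The conditional probabilities $q_j$ of $\theta_j\in R$ then always satisfy $\sum_jq_j\ge cn|R|$. Since $\mathbf 1_{\{\theta_1,\dots,\theta_j\notin R\}}e^{q_1+\dots+q_j}$ is a supermartingale,
\begin{equation}\label{eq:none}
\mathbb P(R\text{ contains no point})\le e^{-cn|R|}.
\end{equation}

By John's theorem, a planar convex body contains, and is contained in, rectangles of comparable area. We round their positions, sides, and angles to multiples of $n^{-3}$. For $\epsilon<1$, it then suffices to check (U1) and (U2) on $n^C$ rectangles, with areas $\gtrsim n^{-1+\epsilon}$ and $\lesssim n^{-1-\epsilon}$, respectively. By~\eqref{eq:many} and~\eqref{eq:none}, the failure probabilities are summable in $n$ if $m$ is large. The probability that $|\theta_i\pm\theta_j|<n^{-2}$ for some $i\ne j$ is $O(n^{-2})$. The Borel--Cantelli lemma, applied along a sequence $\epsilon\to0$, proves the proposition. \qed

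\section{Proof of Lemma~\ref{lem:test}}\label{app:test}

\emph{The Fourier transform of $\varphi$.} Let $\hat\varphi(\xi)=\int\varphi(y)e^{-i\xi y}\,dy$, so that $|\hat\varphi|\le\sqrt\pi$. Rotating $y$ through an angle $b$ multiplies $|\varphi(y)|$ by $e^{-Tb+b^2}$. For $\xi<0$ we may rotate through $\pi$, and for either sign we may rotate onto the imaginary half-axis on which $e^{-i\xi y}$ decays. This gives
\begin{equation}\label{eq:ft}
|\hat\varphi(\xi)|\lesssim e^{-\pi T}\quad(\xi<0),\qquad|\hat\varphi(\xi)|\lesssim e^{\pi T/2}e^{-c\log^2|\xi|}\quad(|\xi|\ge1).
\end{equation}
For $|\xi|\le\Lambda^{-1/2}$, we expand $e^{-i\xi y}$ to order $M=\lceil\frac12\log\Lambda\rceil$. The formula for the moments and $M=o(T)$ yield
\begin{equation}\label{eq:ft0}
|\hat\varphi(\xi)|\lesssim e^{(M^2-T^2)/4}+\Lambda^{-M/2}e^{M^2/4}=O(n^{-\infty}).
\end{equation}

\emph{Proof of~\eqref{eq:split}.} Denote its left-hand side by $\Psi(a)$, and let $w$ be the unit vector in the direction $(a_1,1)$. By the Fourier slice theorem, the integrals of $\phi$ over the lines $w\cdot x=b$ are bounded by
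\[
J(w):=\int_\R|\hat\varphi(\xi w_1)|\,|\hat\varphi(-\xi w_2)|\,d\xi .
\]
The region $|b|\ge2\Lambda$ carries negligible weighted mass, and hence
\[
|\Psi(a)|\lessapprox(1+|a|)^k\big(J(w)+O(n^{-\infty})\big).
\]
By~\eqref{eq:ft}, the range $|\xi|\ge\Lambda^{1/2}$ contributes negligibly to $J(w)$. If $|a_1|\le\Lambda^{-1}$ or $|a_1|\ge\Lambda$, then $\min_i|w_i|\le\Lambda^{-1}$, and the remaining range is negligible by~\eqref{eq:ft0}. If $a_1>0$, one of $\xi w_1$ and $-\xi w_2$ is negative, so that $J(w)\lessapprox e^{-\pi T}$.

If the line misses $(\Lambda^{-1},\Lambda)^2$, the neuron is a polynomial on that square, and $(1+|a|)^{-k}\Psi(a)$ is negligible by the moment and tail bounds. This occurs when $|a_1|\le\Lambda$ and $|a_2|\ge\Lambda^3$, and when $a_1>0$ and $a_2\le\Lambda^{-1}$. Multiplying $\Psi$ by cutoffs whose derivatives are $\lessapprox1$, we obtain~\eqref{eq:split} with the stated supports and with $|\Psi_+|\lessapprox e^{-\pi T}$.

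The identity $\partial^\gamma\Psi(a)=\int(-x_1)^{\gamma_1}(\partial_2^{|\gamma|}\phi)\,\sigma_k(\ell_a)\,dx$ shows that all derivatives of $\Psi_\pm$ are $\lessapprox1$. By the Landau--Kolmogorov inequality, $|\partial^\gamma\Psi_+|\lessapprox e^{-\pi T(1-|\gamma|/m)}$ for every fixed $m>|\gamma|$. Since $T\simeq\log n$, this is the required bound.

\emph{Proof of~\eqref{eq:pair}.} With $x_1=Re^y$ and $x_2=Re^{-y}$,
\[
\phi\,dx=2e^{2iTy-2y^2}e^{-2\log^2R}\,dy\,\frac{dR}R,\qquad\zeta=2R\cosh(y+i\omega/2).
\]
Integrating over $R$ gives $\int\phi\,u(r\,\cdot)=I_++I_-$, where
\[
I_\pm=\int_\R e^{2iTy-2y^2}F_\pm\big(r\cosh(y\pm i\omega/2)\big)\,dy,\qquad F_\pm(w)=w^\lambda Q_\pm(\log w),
\]
and $Q_\pm$ have the same degree as $Q$. We move both contours to $\Im y=\pi/2$, where the integrals are $\lessapprox r^\lambda e^{-\pi T}$.

For $I_-$, the hyperbolic cosine stays in the right half-plane. For $I_+$, it lies in $(-\infty,0]$ exactly on the segment $y=i(\frac{\pi-\omega}2+b)$, $0\le b\le\frac\omega2$, where it equals $-\sin b$. The jump of $F_+$ at $-w<0$ is $w^\lambda\widetilde Q(\log w)$, with
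\[
\widetilde Q(X)=e^{i\pi\lambda}Q_+(X+i\pi)-e^{-i\pi\lambda}Q_+(X-i\pi).
\]
As $F$ is not a polynomial and $\lambda>-1$, either $\lambda\notin\mathbb Z$ or $\deg Q\ge1$. In both cases $\widetilde Q\ne0$. The singularity at $b=0$ is integrable, and the segment contributes, up to a factor of modulus one,
\[
r^\lambda e^{-(\pi-\omega)T}\int_0^{\omega/2}e^{-2Tb}\,e^{2(b+(\pi-\omega)/2)^2}(\sin b)^\lambda\,\widetilde Q(\log r+\log\sin b)\,db .
\]
We have $|\log r|\simeq T$, while each power of $\log\sin b$ costs only a factor $O(\log T)$ under this integral. The highest power of $\log r$ thus dominates, and the integral has modulus $\simeq T^{\deg\widetilde Q-\lambda-1}\gtrapprox1$. Since $e^{-\omega T}\le n^{-c}$, the horizontal integrals are of lower order. \qed

\section{Proof of Lemma~\ref{lem:fib}}\label{app:fib}

We use the inequality $|j|\,|j\mathfrak g-l|\gtrsim1$ for integers $j\ne0$ and $l$. It implies that any $m$ consecutive longitudes are $O(1/m)$-dense, which gives $h_n\lesssim\delta$.

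In the coordinates $(\vartheta/2\pi,(1-\theta_3)/2)$, where $\vartheta$ is the longitude, the Fibonacci points lift to the points in $\R\times(0,1)$ of a translate of $\delta L_n$, where
\[
L_n=\{(\sqrt n\,(j\mathfrak g-l),\ j/\sqrt n):\ j,l\in\mathbb Z\}.
\]
This lattice is unimodular and its nonzero vectors have length $\gtrsim1$. A linear map of bounded distortion therefore takes it to $\mathbb Z^2$.

We claim that an arc of curvature $\simeq1$ and length $\ell\in[\delta^{1/3},1]$ passes within $C\delta^{3/2}\ell^{-1/2}$ of any translate of $\delta\mathbb Z^2$. The argument is that of Bambah and Chowla~\cite{BC}, applied in a rational direction. Take a prime $N\simeq1/\ell$ so large that some vector $(N,j)$ or $(j,N)$ with $0<|j|<N$ is tangent to the middle third of the arc. The lattice lies on lines in this direction with spacing $\simeq\delta/N$, and on each line its points have spacing $\simeq\delta N$. One of these lines crosses the arc within $C(\delta/N)^{1/2}$ of the point of tangency, at an angle $\lesssim(\delta/N)^{1/2}$. The lattice point on this line nearest to the crossing has distance
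\[
\lesssim\delta N\big((\delta/N)^{1/2}+\delta N\big)\lesssim\delta^{3/2}\ell^{-1/2}
\]
from the arc, where we used $\ell^3\ge\delta$. This proves the claim.

Now take a square of side $\rho$ in $I$. At scale $r$, its horizontal midline corresponds to lines through one point $x_0$ within $O(r\Lambda)$ of the vertex. Their parameters lie on the curve
\[
\theta_3=\frac b{\sqrt{1+b^2}},\qquad b=-|x_0-x_c|\cos(\vartheta-\vartheta_0),\qquad\frac{d^2\theta_3}{d\vartheta^2}=-\frac{b\,(1+b^2+3b'^2)}{(1+b^2)^{5/2}}.
\]
Here $|b|$ is the distance from the line to $x_c$. Each line is parallel to a supporting line of $\Omega$ at the vertex, and is within $O(r\Lambda)$ of it. Hence $|b|\simeq1$, and the curvature is $\simeq1$.

The middle third of the midline maps to an arc of length at least $\Lambda^{-C}\rho$, and the image of the square contains the $\Lambda^{-C}r\rho$-neighborhood of this arc. By the claim, the image contains a Fibonacci point once $\rho\ge\Lambda^{C'}\delta^{1/3}$ and $r\rho\ge\Lambda^{C'}\delta^{3/2}\rho^{-1/2}$. Both conditions hold for the stated $\rho$. \qed

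\end{document}
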